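\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fZ}{\mathfrak{Z}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
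\newcommand{\law}{\stackrel{\mathrm{law}}{=}}
\newcommand{\SG}{\mathrm{SG}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The matrix central limit theorem in every norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many subgaussian random matrices must be added before their sum can be coupled closely with a matrix normal. The $n$ summands are independent $\nu\times d$ matrices with covariance $\Psi\otimes\Sigma$, and their entries may be dependent and discrete. For standardized summands, we show that the quadratic Wasserstein distance is $O(\sqrt{\nu d/n})$. This order is optimal, and it improves on the order $\nu d/\sqrt{n}$ given by moment bounds. We then construct one coupling whose relative error in every norm, including the spectral norm, is $O(\varepsilon\log(2+1/\varepsilon))$, where $\varepsilon$ is of order $\sqrt{\log(2\nu d)/n}$. The resulting condition $n\gg\log(\nu d)$ is sharp. We also prove a Koml\'os--Major--Tusn\'ady approximation in every norm, with logarithmic dependence on the dimension. All three results rest on an exact Gaussian mixture identity, which takes the place of a Stein kernel for laws that have none. Three examples follow: (i) joint approximation of all singular values, (ii) a Berry--Esseen bound of order $\sqrt{\nu d/n}\,\log^2 n$ over all convex sets, and (iii) the risk of constrained least-squares estimators of a mean matrix.
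\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Stein's method \citep{Stein} estimates the distance between two laws by means of integration-by-parts identities. Gaunt, Ouimet and Richards \citep{GOR} recently adapted it to the matrix normal distribution. In their first application, they compare the normalized sum $\fS$ of $n$ iid $\nu\times d$ matrices with a matrix normal $\fZ$ of the same covariance $\Psi\otimes\Sigma$. The comparison uses smooth test functions, and the bound is a sum of $(\nu d)^3$ terms of order $n^{-1/2}$. They ask for Wasserstein bounds of optimal order in this matrix central limit theorem, and they propose developing Stein kernels for matrix laws.

In the Frobenius norm, the first question concerns random vectors of dimension $\nu d$, and the available answers are of two kinds. The first kind uses moments of the norm of a summand \citep{Zhai,EMZ,Bonis,FSWW,Ruan}. For standardized summands it gives at best the order $\nu d/\sqrt n$, and a lattice example of Zhai \citep{Zhai} shows that such moments cannot give more. As $\|\fZ\|_F$ is of order $\sqrt{\nu d}$, these bounds improve on the independent coupling only when the number of summands exceeds the number of entries. The second kind reaches the order $\sqrt{\nu d/n}$, but it needs a regular law, for instance one with a Poincar\'e inequality or a suitable Stein kernel \citep{LNP,CFP,EMZ}. This excludes all discrete laws.

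Moreover, the Frobenius norm is rarely the only norm of interest for a matrix. Singular values are controlled by the spectral norm, and estimation problems bring in norms of their own. Several results address particular norms. Brailovskaya and van Handel \citep{BvH} compare the spectrum of an independent sum with that of its Gaussian counterpart, and sharp rates are known for the probabilities of rectangles \citep{CCK,HeCheng}. These results compare specific statistics and do not couple the matrices. Bounds in arbitrary matrix norms were obtained recently for log-concave summands \citep[Section~9]{Harge}.

In this paper we treat all subgaussian summands and all norms. No independence of the entries, density or concentration property is assumed. We prove the optimal Frobenius bound $\sqrt{\nu d/n}$, so the relative error is $O(n^{-1/2})$ whatever the dimensions. We then show that a single coupling has small relative error in all norms at once as soon as $n\gg\log(\nu d)$. This condition is already necessary for the spectral norm. Finally, we couple the whole sequence of partial sums with a Gaussian random walk, at a cost that is polylogarithmic in $n$ and $\nu d$.

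The main tool is an identity in law (Theorem~\ref{thm:mixture}). It states that a subgaussian matrix plus independent Gaussian noise equals another copy of that noise plus a conditionally Gaussian matrix with bounded random covariance. The noise is thus recovered and can be used again, while the random covariances average out. The identity depends on two recent advances. Van Handel \citep{vH}, using a tensorization idea of Liu \citep{Liu}, showed that every subgaussian vector is dominated by a Gaussian vector in the convex order. Hua, Song and Tudose \citep{HST}, in their work on Talagrand's convexity conjecture, showed that such a domination can be realized with strongly log-concave conditional laws. We include proofs of both facts in the form we need. Other ingredients are also borrowed. The gradual replacement of summands, with the Gaussian part serving as smoothing, goes back to Zhai \citep{Zhai}. Martingale embeddings of log-concave laws were used for central limit theorems in \citep{EMZ}, and transport along a score goes back to \citep{OV}. Our Frobenius bound closes by a self-bounding argument in the spirit of Bolthausen \citep{Bolthausen}.

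Section~\ref{sec:examples} contains three applications. Section~\ref{sec:singular} gives the spectral-norm form of the theorem. Section~\ref{sec:convex} shows that $n\gg\nu d\log^4(\nu d)$ subgaussian summands suffice for normal approximation uniformly over convex sets. The general bounds of Bentkus \citep{Bentkus} and of Fang and Koike \citep{FK} require $n\gg(\nu d)^{7/2}$ and, up to logarithms, $n\gg(\nu d)^{5/2}$. Section~\ref{sec:estimation} transfers Gaussian risk bounds, with their exact constants, to subgaussian noise.

Notation is fixed in Section~\ref{sec:definitions}, and the main results are stated in Section~\ref{sec:main}. All proofs are in Section~\ref{sec:proofs}, apart from four lemmas collected in \ref{app:lemmas}.

\section{Definitions and notation}\label{sec:definitions}

Put $D=\nu d$. We regard $\R^{\nu\times d}$ as a Euclidean space with inner product $\langle A,B\rangle=\tr(A^{\top}B)$ and norm $\|\cdot\|_F$. The spectral norm of a matrix is $\|\cdot\|_2$, and $|\cdot|$ is the norm of a generic Euclidean space. Calligraphic letters denote linear operators on these spaces, with identity $\cI$, adjoint $\cB^{\top}$ and operator norm $\|\cdot\|_{\op}$. Inequalities between symmetric operators refer to the Loewner order. We write $\|\xi\|_{L^p}=(\EE|\xi|^p)^{1/p}$. The letters $C$ and $c$ stand for positive universal constants whose values may change.

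For positive definite $\Psi$ and $\Sigma$, the matrix normal law $\mathcal{N}_{\nu\times d}(0,\Psi\otimes\Sigma)$ is the law of $\Psi^{1/2}\fG\Sigma^{1/2}$, where $\fG$ has iid standard normal entries. The symbols $\fG,\fG',\fG''$ always denote such standard matrices, and $G,G',G''$ denote standard Gaussian vectors. In identities in law, they are independent of each other and of all other variables.

A random matrix $\fX$ belongs to the class $\SG(K,\Psi,\Sigma)$ if it is centered, has the covariance of $\mathcal{N}_{\nu\times d}(0,\Psi\otimes\Sigma)$, and satisfies
\begin{equation}\label{eq:subgaussian}
\EE\exp\langle\Theta,\fX\rangle\leq\exp\big\{K^2\,\tr(\Theta^{\top}\Psi\Theta\Sigma)/2\big\},\qquad \Theta\in\R^{\nu\times d}.
\end{equation}
Necessarily $K\geq1$. We call $\fX$ standardized if $\Psi=I_{\nu}$ and $\Sigma=I_d$. Matrices of independent signs and suitably scaled Haar orthogonal matrices belong to the standardized class with a universal $K$. Each class is closed under arbitrary mixtures of laws.

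For integrable random vectors, $X\cx Y$ means that $\EE\varphi(X)\leq\EE\varphi(Y)$ for every convex function $\varphi$. The quadratic Wasserstein distance $W_2(X,Y)$ is the infimum of $(\EE|X-Y|^2)^{1/2}$ over all couplings of the two laws. The score of a positive smooth density $f$ is $\nabla\log f$.

Throughout, $\fX_1,\ldots,\fX_n$ are independent members of $\SG(K,\Psi,\Sigma)$, not necessarily identically distributed, and
\[
\fS=\frac{1}{\sqrt n}\sum_{i=1}^n\fX_i,\qquad \fZ\sim\mathcal{N}_{\nu\times d}(0,\Psi\otimes\Sigma).
\]
We set $\kappa=c_0K\geq1$, where $c_0$ is the universal constant of Lemma~\ref{lem:comparison}.

\section{Main results}\label{sec:main}

We begin with the identity on which all the bounds rest.

\begin{theorem}[Gaussian mixture identity]\label{thm:mixture}
Let $\fX\in\SG(K,I_{\nu},I_d)$. There exist a random matrix $\Gamma$ with the law of $\kappa\fG$ and a random symmetric operator $\cM$ on $\R^{\nu\times d}$, in general dependent on $\Gamma$, such that
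\begin{equation}\label{eq:mixture}
\fX+\kappa\fG\law\Gamma+\cM^{1/2}\fG,\qquad 0\leq\cM\leq\kappa^2\cI,\qquad \EE\cM=\cI.
\end{equation}
\end{theorem}

\begin{remark}
By Gaussian interpolation, \eqref{eq:mixture} implies that, for every $f\in C_b^2(\R^{\nu\times d})$,
\[
\EE f(\fX+\kappa\fG)-\EE f(\kappa\fG)=\frac12\int_0^1\EE\,\tr\big\{\cM\,\nabla^2f(\Gamma+\sqrt u\,\cM^{1/2}\fG)\big\}\,\rd u .
\]
If $\fX$ had a Stein kernel, interpolation would give a formula of the same type with the kernel in the place of $\cM$. The operator $\cM$ exists and is bounded even when $\fX$ takes finitely many values.
\end{remark}

The next result settles the order of the Wasserstein distance in the Frobenius norm.

\begin{theorem}[Frobenius norm]\label{thm:Frobenius}
There is a coupling of $\fS$ and $\fZ$ such that
\begin{align}
\big(\EE\|\Psi^{-1/2}(\fS-\fZ)\Sigma^{-1/2}\|_F^2\big)^{1/2}&\leq CK^2\sqrt{\frac{\nu d}{n}},\label{eq:Frobenius.1}\\
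\big(\EE\|\fS-\fZ\|_F^2\big)^{1/2}&\leq CK^2\log(2n)\sqrt{\frac{\tr(\Psi)\,\tr(\Sigma)}{n}}.\label{eq:Frobenius.2}
\end{align}
\end{theorem}

Our central result covers all norms simultaneously.

\begin{theorem}[Every norm]\label{thm:norms}
Let $p\geq1$ and $\varepsilon_p=K^2\sqrt{(p+\log(\nu d))/n}$. There is a coupling of $\fS$ and $\fZ$ such that, for every seminorm $N$ on $\R^{\nu\times d}$,
\begin{equation}\label{eq:norms}
\|N(\fS-\fZ)\|_{L^p}\leq C\varepsilon_p\log(2+1/\varepsilon_p)\,\|N(\fZ)\|_{L^p}.
\end{equation}
When $p=2$, the same coupling satisfies
\begin{equation}\label{eq:norms.2}
\|N(\fS-\fZ)\|_{L^2}\leq C\eta\,\|N(\fZ)\|_{L^2},\qquad \eta=\varepsilon_2\min\{\log(2+1/\varepsilon_2),\log(2\nu d)\}.
\end{equation}
\end{theorem}

For fixed $K$, we have $\eta\to0$ whenever $n/\log(2\nu d)\to\infty$. We also have $\eta\leq CK^2n^{-1/2}\log^{3/2}(2\nu d)$, so the rate in $n$ is the classical one. The following lower bounds show that little can be gained.

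\begin{proposition}[Sharpness]\label{prop:lower}
(i) If the entries of the $\fX_i$ are independent uniform signs, so that $K=1$, then every coupling satisfies $\EE\|\fS-\fZ\|_F\geq c\sqrt{\nu d/n}$.

(ii) If $\nu=d\geq Cn$, there are iid summands in $\SG(\sqrt2,I_d,I_d)$ for which every coupling satisfies
\[
\EE\|\fS-\fZ\|_2\geq c\min\Big\{1,\sqrt{\frac{\log d}{n}}\Big\}\,\EE\|\fZ\|_2.
\]
\end{proposition}

Koml\'os, Major and Tusn\'ady \citep{KMT} coupled a real random walk with a Gaussian one up to an error $O(\log n)$. The multivariate version of Zaitsev \citep{Zaitsev} has constants that grow polynomially with the dimension, and \citep{FSWW} contains a dimension-free strong approximation in Hilbert norms. For subgaussian steps, every norm can be treated at a polylogarithmic cost.

\begin{theorem}[Strong approximation]\label{thm:KMT}
Let $n\geq3$ and $p\geq\log n$. The sequence $\fX_1,\ldots,\fX_n$ can be coupled with independent copies $\fZ_1,\ldots,\fZ_n$ of $\fZ$ so that, for every seminorm $N$ on $\R^{\nu\times d}$,
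\begin{equation}\label{eq:KMT}
\bigg\|\max_{k\leq n}N\Big(\sum_{i=1}^k(\fX_i-\fZ_i)\Big)\bigg\|_{L^p}\leq CK^2\sqrt{p+\log(\nu d)}\,(\log n)^2\,\|N(\fZ)\|_{L^p}.
\end{equation}
\end{theorem}

\begin{remark}
The proofs begin by standardizing, so any nonsingular covariance may replace $\Psi\otimes\Sigma$. In particular, all four theorems hold for random vectors. For fixed $K$, Proposition~\ref{prop:lower} shows that \eqref{eq:Frobenius.1} and the condition $n\gg\log(\nu d)$ are optimal. We do not know whether the factor $\log(2+1/\varepsilon_p)$ in \eqref{eq:norms} is necessary. We make no claim of optimality for the dependence on $K$ or for the powers of $\log n$.
\end{remark}

\section{Examples}\label{sec:examples}

Each of the three examples comes from a particular choice of seminorm in Theorem~\ref{thm:norms}. The quantity $\eta$ is the one defined in \eqref{eq:norms.2}.

\subsection{Example 1: The spectral norm and the singular values}\label{sec:singular}

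Let $s_j(A)$ be the $j$th largest singular value of $A$. Weyl's inequality bounds $\max_j|s_j(A)-s_j(B)|$ by $\|A-B\|_2$. Chevet's inequality \citep[Section~8.7]{Vershynin} and Gaussian concentration bound $(\EE\|\fZ\|_2^2)^{1/2}$ by a constant times the expression in braces below. Hence \eqref{eq:norms.2} gives the following.

\begin{corollary}\label{cor:singular}
There is a coupling such that
\[
\EE\sup_{M\in\R^{\nu\times d}}\max_j|s_j(M+\fS)-s_j(M+\fZ)|\leq\EE\|\fS-\fZ\|_2\leq C\eta\Big\{\sqrt{\tr(\Psi)\|\Sigma\|_2}+\sqrt{\|\Psi\|_2\tr(\Sigma)}\Big\}.
\]
\end{corollary}

For standardized square summands and fixed $K$, the error is $o(\sqrt d)$ once $n\gg\log d$. Vectorizing and applying a moment bound would require $n\gg d^3$. Since the matrices themselves are coupled, the approximation extends to every statistic that is Lipschitz in the spectral norm, whether or not it is orthogonally invariant.

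\subsection{Example 2: A Berry--Esseen bound over convex sets}\label{sec:convex}

Theorem~\ref{thm:norms} lets us fit the seminorm to a given convex set. This brings the sample size needed for uniform approximation down to the number of entries, up to logarithms.

\begin{proposition}\label{prop:convex}
For $n\geq2$ and every convex Borel set $A\subseteq\R^{\nu\times d}$,
\begin{equation}\label{eq:convex}
|\PP(\fS\in A)-\PP(\fZ\in A)|\leq CK^2\sqrt{\frac{\nu d}{n}}\,(\log n)^2.
\end{equation}
\end{proposition}

\begin{remark}
The dependence on the dimension cannot be improved beyond logarithms. Take $\fX_i=\sqrt{1+\xi_i}\,\fG_i$ with independent signs $\xi_i$ and independent standard matrices $\fG_i$. Then $\|\fS\|_F^2\law(1+\bar\xi)\chi^2_D$, where $\bar\xi$ is the mean of the signs and the two factors are independent. If $n\to\infty$ and $D/n\to a\in(0,\infty)$, then $(\|\fS\|_F^2-D)/\sqrt{2D}$ converges in law to $\mathcal{N}(0,1+a/2)$, whereas the limit for $\fZ$ is $\mathcal{N}(0,1)$. The approximation therefore fails on Frobenius balls.
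\end{remark}

\subsection{Example 3: Constrained estimation of a mean matrix}\label{sec:estimation}

Suppose that we observe $M+\fX_i$ for $i\leq n$, where $M$ lies in a known closed convex set $A$. Let $\widehat M$ be the Frobenius projection of the sample mean onto $A$. Let $T$ be the closed cone generated by $A-M$, and put $q(X)=\sup\{\langle X,H\rangle:H\in T,\ \|H\|_F\leq1\}$. The optimality condition $\sqrt n\,\|\widehat M-M\|_F^2\leq\langle\fS,\widehat M-M\rangle$ gives $\sqrt n\,\|\widehat M-M\|_F\leq q(\fS)$, with equality when $A-M=T$. The function $q$ is nonnegative and sublinear, so $N(X)=q(X)+q(-X)$ is a seminorm and $|q(\fS)-q(\fZ)|\leq N(\fS-\fZ)$. Applying \eqref{eq:norms.2}, we obtain the following.

\begin{corollary}\label{cor:risk}
We have $\big|\,\|q(\fS)\|_{L^2}-\|q(\fZ)\|_{L^2}\big|\leq C\eta\,\|q(\fZ)\|_{L^2}$. Consequently,
\[
n\,\EE\|\widehat M-M\|_F^2\leq(1+C\eta)^2\,\EE[q(\fZ)^2].
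\]
\end{corollary}

For standardized noise, $\EE[q(\fZ)^2]$ is the statistical dimension of $T$ \citep{ALMT}, which is the sharp risk constant under Gaussian noise \citep{OH}. For instance, it is at most $3r(\nu+d-r)$ when $M$ has rank $r$ and lies on the boundary of a nuclear-norm ball $A$ \citep{CRPW}. For fixed $K$, Corollary~\ref{cor:risk} shows that the Gaussian constant remains asymptotically valid, uniformly over $A$ and $M$, when $n\gg\log(\nu d)$.

\section{Proofs}\label{sec:proofs}

The map $X\mapsto\Psi^{-1/2}X\Sigma^{-1/2}$ preserves the families of seminorms and of convex sets. We therefore assume that the summands are standardized, and return to general scales only for \eqref{eq:Frobenius.2}. Given a seminorm $N$ and $p\geq1$, we write
\[
w_p=\|N(\fG)\|_{L^p},\qquad L=p+\log D.
\]

\begin{proof}[\bf Proof of Theorem~\ref{thm:mixture}]
By Lemma~\ref{lem:comparison}, $X=\fX/\kappa$ satisfies $X\cx G$. We show that every such $X$ admits a representation
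\begin{equation}\label{eq:mixture.unit}
X+G\law\Gamma+\cM^{1/2}G,\qquad \Gamma\law G,\qquad 0\leq\cM\leq\cI.
\end{equation}
Rescaling then gives \eqref{eq:mixture}, and $\EE\cM=\cI$ follows there by comparing covariances.

{\bf Step 1: Reduction to finite support.} Let $(\mathcal{F}_k)$ be an increasing sequence of finite $\sigma$-fields that generates $\sigma(X)$. The variables $X_k=(1-1/k)\EE[X\mid\mathcal{F}_k]$ converge to $X$ and satisfy $X_k\cx(1-1/k)G$. The pairs $(\Gamma,\cM)$ allowed in \eqref{eq:mixture.unit} form a tight family, so the representation passes to the limit along a subsequence. We may thus assume that $X$ takes values $x_1,\ldots,x_m$ with probabilities $p_j>0$, and that $X\cx\theta G$ for some $\theta\in(0,1)$. In particular, $\EE X=0$.

{\bf Step 2: A coupling with log-concave conditional laws.} This step is the idea of \citep{HST}. For real numbers $a_j$ and vectors $b_j$, consider
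\[
F(a,b)=\EE\log\sum_{j}p_je^{a_j+\langle b_j,G\rangle}-\sum_jp_j(a_j+\langle b_j,x_j\rangle).
\]
The function $F$ is unchanged when the same pair is added to every $(a_j,b_j)$, so we restrict it to the subspace where $\sum_jp_ja_j=0$ and $\sum_jp_jb_j=0$. With $\ell(y)=\max_j(a_j+\langle b_j,y\rangle)$, we have
\[
F(a,b)\geq F_{\infty}(a,b)+\log\min_jp_j,\qquad F_{\infty}(a,b)=\EE\ell(G)-\sum_jp_j(a_j+\langle b_j,x_j\rangle).
\]
If $b\neq0$, the $b_j$ are not all equal, so $\ell$ is convex and not affine. Then $F_{\infty}\geq\EE\ell(G)-\EE\ell(X)\geq\EE\ell(G)-\EE\ell(\theta G)>0$. If $b=0$ and $a\neq0$, then $F_{\infty}=\max_ja_j>0$. As $F_{\infty}$ is continuous and positively homogeneous, $F$ is coercive on the subspace and attains its global minimum. At a minimizer, put
\[
h_j(y)=\frac{e^{a_j+\langle b_j,y\rangle}}{\sum_kp_ke^{a_k+\langle b_k,y\rangle}}.
\]
The first-order conditions and the definition give
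\begin{equation}\label{eq:softmax}
\EE h_j(G)=1,\qquad \EE[Gh_j(G)]=x_j,\qquad \sum_jp_jh_j=1.
\end{equation}
Each $\log h_j$ is concave, and its derivatives of every positive order are bounded.

{\bf Step 3: Completion to a Gaussian.} Let $B$ and $B'$ be Brownian motions such that $X,B,B'$ are independent. On $\{X=x_j\}$, set $u(t,y)=\log\EE h_j(y+\sqrt{1-t}\,G)$ and solve
\[
\rd Y_t=\nabla u(t,Y_t)\,\rd t+\rd B_t,\qquad Y_0=0.
\]
The drift is bounded and Lipschitz. The solution is the Doob transform of Brownian motion by $h_j$, also known as the F\"ollmer process, so $Y_1$ has conditional density $h_j$ with respect to the standard Gaussian law. By \eqref{eq:softmax}, $\Gamma=Y_1$ is unconditionally standard Gaussian, and $\nabla u(0,0)=x_j$.

We have $\partial_tu+\frac12\Delta u+\frac12|\nabla u|^2=0$, so It\^o's formula gives $\rd\nabla u(t,Y_t)=\nabla^2u(t,Y_t)\,\rd B_t$. Applying this to $Y_t+(1-t)\nabla u(t,Y_t)$ yields
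\[
\Gamma=X+\int_0^1\cC_t\,\rd B_t,\qquad \cC_t=\cI+(1-t)\nabla^2u(t,Y_t).
\]
The operator $(1-t)\cC_t$ is the conditional covariance of $Y_1$ given $(X,Y_t)$, so $\cC_t\geq0$. By Pr\'ekopa's theorem, $u(t,\cdot)$ is concave, so $\cC_t\leq\cI$. Define
\[
\widetilde G=\int_0^1\cC_t\,\rd B_t+\int_0^1(\cI-\cC_t^2)^{1/2}\,\rd B_t'.
\]
By L\'evy's characterization, $\widetilde G$ is standard Gaussian given $X$, and hence independent of $X$. Moreover,
\[
X+\widetilde G=\Gamma+\int_0^1(\cI-\cC_t^2)^{1/2}\,\rd B_t'.
\]
Given $(X,B)$, the last integral is centered Gaussian with covariance $\cM=\int_0^1(\cI-\cC_t^2)\,\rd t$. This proves \eqref{eq:mixture.unit}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Frobenius}]
{\bf Step 1: The coupling.} We add a small amount of Gaussian noise to the sum and use it to replace blocks of summands by Gaussian matrices. Fix $t_0\geq4\kappa^2$. Starting from $n_0=0$, define
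\[
t_j=t_0+n_j,\qquad k_j=\min\{\lfloor t_j/(2\kappa^2)\rfloor,\,n-n_j\},\qquad n_{j+1}=n_j+k_j,
\]
until $n_J=n$. For $j<J$, put $r_j=t_j-\kappa^2k_j$ and $m_j=n-n_{j+1}$. Since $t_{j+1}\leq3t_j/2$ and $m_j+t_{j+1}=n+t_0$, we have
\begin{equation}\label{eq:sizes}
\kappa^2k_j\leq t_j/2\leq r_j,\qquad m_j+r_j\geq(n+t_0)/3.
\end{equation}
Except possibly at the last step, $k_j\geq t_j/(4\kappa^2)$. Every interval $[t,2t]$ therefore contains at most $5\kappa^2$ of the numbers $t_0,\ldots,t_{J-1}$. With $j$ ranging over $0,\ldots,J-1$, it follows that, for $t\geq t_0$,
\begin{equation}\label{eq:counts}
\#\{j:t_j\leq t\}\leq C\kappa^2\log\frac{2t}{t_0},\qquad \sum_{j:\,t_j\geq t}\frac1{\sqrt{t_j}}\leq\frac{18\kappa^2}{\sqrt t},\qquad \sum_j\sqrt{\frac{t_j}{n+t_0}}\leq C\kappa^2.
\end{equation}

Let $\fW_j\law\sqrt{t_j}\,\fG+\sum_{i>n_j}\fX_i$ and $\fU_j\law\sqrt{r_j}\,\fG+\sum_{i>n_{j+1}}\fX_i$, and let $\rho_j$ be the score of $\fU_j$. For the $k_j$ indices $n_j<i\leq n_{j+1}$, take pairs $(\Gamma_i,\cM_i)$ from Theorem~\ref{thm:mixture}, independent of each other and of $\fU_j$. With sums over these indices, \eqref{eq:mixture} gives
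\[
\fW_j\law\fU_j+\sum_i\Gamma_i+\Big(\sum_i\cM_i\Big)^{1/2}\fG',\qquad \fW_{j+1}\law\fU_j+\sum_i\Gamma_i+\sqrt{k_j}\,\fG'.
\]
The second identity holds because $\sum_i\Gamma_i$ is Gaussian and $r_j+\kappa^2k_j+k_j=t_{j+1}$. Put $\cA_j=\sum_i(\cM_i-\cI)$. Lemma~\ref{lem:transport}, with $\cB=\cA_j/2$, couples $\fW_j$ and $\fW_{j+1}$ so that $\Delta_j=\fW_{j+1}-\fW_j$ satisfies
\begin{equation}\label{eq:increment}
\Delta_j\cx\tfrac12\cA_j\rho_j(\fU_j)\cx\frac{\cA_j\fG}{2\sqrt{r_j}},
\end{equation}
where $\cA_j$ is independent of $\fU_j$ and $\fG$. We glue these couplings together with the representations $\fW_0=\sqrt n\,\fS+\sqrt{t_0}\,\fG$ and $\fW_J=\sqrt n\,\fZ+\sqrt{t_0}\,\fG'$. This gives
\begin{equation}\label{eq:decomposition}
\sqrt n\,(\fS-\fZ)=\sqrt{t_0}\,(\fG'-\fG)-\sum_j\Delta_j.
\end{equation}
The terms on the right may be dependent, and we use only their marginal laws.

{\bf Step 2: Proof of \eqref{eq:Frobenius.1}.} Take $t_0=(72\kappa^2)^2$ and set
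\[
\delta=D^{-1/2}\max_{I\subseteq\{1,\ldots,n\}}W_2\Big(\sum_{i\in I}\fX_i,\sqrt{|I|}\,\fG\Big)<\infty.
\]
Lemma~\ref{lem:score} gives $\EE\|\rho_j(\fU_j)\|_F^2\leq D/(m_j+r_j)+4\delta^2D/r_j^2$, and Lemma~\ref{lem:Bernstein} gives $\EE\cA_j^2\leq(t_j/2)\cI$. By \eqref{eq:sizes}, the first domination in \eqref{eq:increment}, and independence,
\[
D^{-1/2}(\EE\|\Delta_j\|_F^2)^{1/2}\leq\frac12\sqrt{\frac{t_j}2}\bigg(\sqrt{\frac3{n+t_0}}+\frac{4\delta}{t_j}\bigg)\leq\sqrt{\frac{t_j}{n+t_0}}+\frac{2\delta}{\sqrt{t_j}}.
\]
Summing by means of \eqref{eq:counts} and \eqref{eq:decomposition}, we find
\begin{equation}\label{eq:self.bound}
\sqrt{n/D}\,(\EE\|\fS-\fZ\|_F^2)^{1/2}\leq2\sqrt{t_0}+C\kappa^2+\frac{36\kappa^2\delta}{\sqrt{t_0}}\leq C\kappa^2+\frac\delta2.
\end{equation}
The construction applies to every subfamily of the summands, and gives the same right-hand side. Hence $\delta\leq C\kappa^2+\delta/2$, and so $\delta\leq C\kappa^2$. Inserting this into \eqref{eq:self.bound} proves \eqref{eq:Frobenius.1}.

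{\bf Step 3: Proof of \eqref{eq:Frobenius.2}.} Let $\|\Theta\|_F=1$. The second domination in \eqref{eq:increment} gives $\EE\langle\Theta,\Delta_j\rangle^2\leq\kappa^2k_j/(4r_j)\leq1$. Since $J\leq C\kappa^2\log(2n)$, we obtain $\EE\langle\Theta,\fS-\fZ\rangle^2\leq C\kappa^4\log^2(2n)/n$. Apply this to an orthonormal eigenbasis of the operator $X\mapsto\Psi X\Sigma$, multiply by the eigenvalues, and add. The eigenvalues sum to $\tr(\Psi)\tr(\Sigma)$, so this is \eqref{eq:Frobenius.2} in the original scales.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:norms}]
Use the coupling \eqref{eq:decomposition} with $t_0=4\kappa^4L$. It does not depend on $N$. As $\kappa^2k_j\leq t_j$ and $\kappa^2L\leq\sqrt{t_jL}$, Lemma~\ref{lem:Bernstein} gives
\begin{equation}\label{eq:A.bound}
\big\|\,\|\cA_j\|_{\op}\big\|_{L^p}\leq C\sqrt{t_jL}.
\end{equation}
The second domination in \eqref{eq:increment} and the last assertion of Lemma~\ref{lem:Bernstein} then yield
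\begin{equation}\label{eq:one.step}
\|N(\Delta_j)\|_{L^p}\leq C\sqrt L\,w_p.
\end{equation}
We have $n/t_0\leq\varepsilon_p^{-2}$, so $J\leq C\kappa^2\log(2+1/\varepsilon_p)$ by \eqref{eq:counts}. Now \eqref{eq:norms} follows from \eqref{eq:decomposition} and Minkowski's inequality.

Let $p=2$. We improve \eqref{eq:one.step} for the later steps. By Theorem~\ref{thm:Frobenius}, we can write $\fU_j=\sqrt{m_j+r_j}\,\fG+\mathfrak{E}_j$ with $\EE\|\mathfrak{E}_j\|_F^2\leq C\kappa^4D$, where the pair $(\fG,\mathfrak{E}_j)$ is independent of $\cA_j$. Combining this with Lemma~\ref{lem:score}, we get
\[
\rho_j(\fU_j)=-\frac{\fG}{\sqrt{m_j+r_j}}+\mathfrak{R}_j,\qquad (\EE\|\mathfrak{R}_j\|_F^2)^{1/2}\leq\frac{C\kappa^2\sqrt D}{t_j}.
\]
Every matrix $X$ satisfies $N(X)\leq w_2\|X\|_F$, because $\langle\fG,X\rangle X\cx\fG$ when $\|X\|_F=1$. The first domination in \eqref{eq:increment}, together with \eqref{eq:sizes} and \eqref{eq:A.bound}, therefore gives
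\[
\|N(\Delta_j)\|_{L^2}\leq C\sqrt L\,w_2\bigg(\sqrt{\frac{t_j}{n+t_0}}+\kappa^2\sqrt{\frac D{t_j}}\bigg).
\]
By \eqref{eq:counts} and $t_0\geq\kappa^4$, the sum of these bounds over all $j$ with $t_j\geq Dt_0$ is at most $C\kappa^2\sqrt L\,w_2$. At most $C\kappa^2\log(2D)$ indices remain, and we apply \eqref{eq:one.step} to them. This proves \eqref{eq:norms.2}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
(i) Each entry of $\fS$ lies in $n^{-1/2}\mathbb{Z}$, and the expected distance of a standard normal variable from this lattice is at least $c/\sqrt n$. It remains to use $\|X\|_F\geq D^{-1/2}\sum_{a,b}|X_{ab}|$.

(ii) Let $\fX_i=\mathrm{diag}(\sqrt{1+\xi_{i1}},\ldots,\sqrt{1+\xi_{id}})\,\fG_i$, with independent signs $\xi_{ia}$ and independent standard matrices $\fG_i$. Conditioning on the signs shows that $\fX_i\in\SG(\sqrt2,I_d,I_d)$. It also shows that row $a$ of $\fS$ is $\sqrt{1+\bar\xi_a}$ times a standard Gaussian vector independent of the signs, where $\bar\xi_a=n^{-1}\sum_i\xi_{ia}$. The smallest Euclidean row norm $f(X)$ is $1$-Lipschitz for the spectral norm. Selecting the row with the least $\bar\xi_a$, and using the standard lower bound for the maximum of $d$ independent symmetric binomial variables, we obtain
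\[
\EE f(\fS)\leq\sqrt d\,\Big(1+\tfrac12\EE\min_a\bar\xi_a\Big)\leq\sqrt d-c\sqrt d\,\min\{1,\sqrt{\log(d)/n}\}.
\]
Gaussian concentration gives $\EE f(\fZ)\geq\sqrt{d-1}-\sqrt{2\log d}\geq\sqrt d-3\sqrt{\log d}$. When $d\geq Cn$ with $C$ large, $3\sqrt{\log d}$ is at most half of the deficit in the last display. The claim follows because $\EE\|\fZ\|_2\leq2\sqrt d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:KMT}]
We repeat the replacement scheme in the space $(\R^{\nu\times d})^n$ of sequences, using a noise whose partial sums are small. After appending Gaussian summands, we may assume that $n=2^J$ and $n^{1/p}\leq2e$. Index the summands by $0,\ldots,n-1$. Matrices of size $n\times n$ act on sequences by forming linear combinations of their terms. We write $\bb{\fX}$ for the sequence of summands and $\bb{\fG}$ for a sequence of independent standard matrices.

{\bf Step 1: Dyadic notation.} For $0\leq l\leq J$, an $l$-block is a dyadic interval of $2^l$ indices. Let $P_l$ be the orthogonal projection of $\R^n$ that averages over each $l$-block, and set $P_{J+1}=0$ and $Q_l=P_l-P_{l+1}$. The $Q_l$ are mutually orthogonal projections with sum $I_n$. Let $\Pi_T$ be the coordinate projection onto an index set $T$. Put
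\[
t_0=136\kappa^4LJ,\qquad \Lambda_0=t_0\sum_{l=0}^J2^{-l}Q_l,\qquad N^*(x)=\max_{k\leq n}N\Big(\sum_{i<k}x_i\Big).
\]
Write $x(I)=\sum_{i\in I}x_i$. On an $(l+1)$-block with halves $I$ and $I'$, the partial sums of $Q_lx$ move linearly from $0$ to $\{x(I)-x(I')\}/2$ and back to $0$. The partial sums of $Q_Jx$ move linearly from $0$ to the total sum. Thus
\begin{equation}\label{eq:Haar}
N^*(Q_lx)\leq\max\{N(x(I)):I\text{ is an $l$-block}\}.
\end{equation}
The $L^p$ norm of a maximum of at most $n$ variables exceeds the largest of their $L^p$ norms by a factor of at most $2e$. Hence \eqref{eq:Haar} gives
\begin{equation}\label{eq:initial.noise}
\|N^*(\Lambda_0^{1/2}\bb{\fG})\|_{L^p}\leq CJ\sqrt{t_0}\,w_p.
\end{equation}

Call $T$ an $s$-transversal if it has exactly one point in each $s$-block. For such a set and $v\in\R^n$, we have $|\Pi_TP_sv|^2=2^{-s}|P_sv|^2$, and $|\Pi_TQ_lv|^2\leq2^{-l}|Q_lv|^2$ for $l<s$. By the Cauchy--Schwarz inequality, $|\Pi_T(v-P_sv)|^2\leq(J/t_0)\langle v,\Lambda_0v\rangle$. Therefore
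\begin{equation}\label{eq:transversal}
2^{-s-1}P_s-\frac J{t_0}\Lambda_0\leq\Pi_T\leq2^{-s+1}P_s+\frac{2J}{t_0}\Lambda_0.
\end{equation}

{\bf Step 2: The order of replacement.} Let $i_a$ be obtained by reversing the $J$ binary digits of $a$. If $k=2^{J-s}$ divides $a$, then $\{i_a,\ldots,i_{a+k-1}\}$ is an $s$-transversal. Fix a power of two $R\in[8\kappa^2,16\kappa^2)$. We replace the summands by standard matrices in the order $i_0,i_1,\ldots$. When $a$ of them have been replaced, we next replace $k$ more, where $k$ is the largest power of two not exceeding $\max\{1,a/R\}$. By induction, $k$ divides $a$, and the procedure ends exactly at $a=n$ after at most $3RJ$ steps.

Fix a step and write $k=2^{J-s}$. The set $T$ to be replaced is an $s$-transversal. The set $T'$ already replaced is a disjoint union of $b=a/k<2R$ such sets, and either $b\geq R$ or $s=J$. Since $(2R+2\kappa^2)J/t_0\leq1/4$, \eqref{eq:transversal} gives
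\begin{equation}\label{eq:reservoir}
\Lambda_0+\Pi_{T'}-\kappa^2\Pi_T\geq\tfrac34\Lambda_0+\Big(\frac b2-2\kappa^2\Big)2^{-s}P_s\geq\tfrac12\Lambda_0+\kappa^22^{-s}P_s=:\Lambda.
\end{equation}
The second inequality is immediate if $b\geq R$, and it follows from $\Lambda_0\geq t_02^{-J}P_J$ if $s=J$.

{\bf Step 3: The cost of one step.} Before the step, the sequence has the law of $(\Lambda_0+\Pi_{T'})^{1/2}\bb{\fG}+(I_n-\Pi_{T'})\bb{\fX}$. After the step, $T'$ is replaced by $T'\cup T$. By \eqref{eq:reservoir}, the Gaussian term contains independent components with covariances $\Lambda$ and $\kappa^2\Pi_T$. We use the second component to apply Theorem~\ref{thm:mixture} to each $i\in T$. The laws before and after the step become those of
\[
\Lambda^{1/2}\bb{\fG}+V+\cM^{1/2}\bb{\fG}'\qquad\text{and}\qquad\Lambda^{1/2}\bb{\fG}+V+\Pi_T\bb{\fG}'.
\]
Here $\cM$ is block diagonal, with blocks $\cM_i$ on $T$ and zero elsewhere. The sequence $V$ collects the $\Gamma_i$, the summands outside $T'\cup T$, and the remaining Gaussian component. Put $\cA=\cM-\Pi_T$ and
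\[
\cB=\frac12\sum_{l=0}^JQ_l\cA(P_l+P_{l+1}),\qquad\text{so that}\qquad \cB+\cB^{\top}=\sum_{l=0}^J(P_l\cA P_l-P_{l+1}\cA P_{l+1})=\cA.
\]
This triangular choice keeps the fine-scale noise from displacing coarse averages. Lemma~\ref{lem:transport} couples the two laws with a difference
\[
\Delta\cx\sum_{l=0}^JQ_l\cA\zeta^{(l)},\qquad \zeta^{(l)}=\tfrac12(P_l+P_{l+1})\Lambda^{-1/2}\bb{\fG}.
\]
The eigenvalue of $\Lambda$ on the range of $Q_m$ is $\lambda_m=t_02^{-m-1}+\kappa^22^{-s}\mathbf{1}_{\{m\geq s\}}$, and the diagonal entries of $Q_m$ are at most $2^{-m}$. The sequence $\zeta^{(l)}$ is constant on each $l$-block $I$, and its value $\zeta_I$ there has the law of $\sigma_l\fG$, where $\sigma_l^2\leq\sum_{m\geq l}2^{-m}/\lambda_m$. In particular,
\[
\sigma_l^2\leq\frac{4J}{t_0}\leq\frac1{\kappa^4L}\quad\text{for all }l,\qquad\qquad \sigma_l^2\leq\frac{2^{s-l+1}}{\kappa^2}\quad\text{for }l\geq s.
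\]
The sum of $\cA\zeta^{(l)}$ over $I$ is $\cA_I\zeta_I$, where $\cA_I=\sum_{i\in I\cap T}(\cM_i-\cI)$ is independent of $\zeta_I$ and has at most $\max\{1,2^{l-s}\}$ terms. Lemma~\ref{lem:Bernstein} yields
\[
\|N(\cA_I\zeta_I)\|_{L^p}\leq C\sigma_l\big(\kappa\max\{1,2^{(l-s)/2}\}\sqrt L+\kappa^2L\big)w_p\leq C\sqrt L\,w_p.
\]
By \eqref{eq:Haar}, it follows that $\|N^*(\Delta)\|_{L^p}\leq CJ\sqrt L\,w_p$.

{\bf Step 4: Conclusion.} The first law in the scheme is that of $\bb{\fX}+\Lambda_0^{1/2}\bb{\fG}$. The last is that of $\bb{\fZ}+\Lambda_0^{1/2}\bb{\fG}$, where $\bb{\fZ}$ is a sequence of independent standard matrices. Glue the couplings of the at most $3RJ$ steps, and use \eqref{eq:initial.noise} at both ends. This gives
\[
\|N^*(\bb{\fX}-\bb{\fZ})\|_{L^p}\leq C(J\sqrt{t_0}+RJ^2\sqrt L)\,w_p\leq C\kappa^2J^2\sqrt L\,w_p,
\]
which is \eqref{eq:KMT}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:convex}]
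We may assume that $n\geq\max\{D,3\}$, since the bound is trivial otherwise. Let $\gamma$ be the standard Gaussian law and put $\ell=\sqrt{2\log n}$. A convex set of full measure is the whole space, so we may also assume that $\gamma(A)<1$.

Suppose first that $\gamma(A)\geq1/n$. Let $h(\Theta)=\sup_{X\in A}\langle\Theta,X\rangle$, where $\Theta$ ranges, here and below, over the matrices of unit Frobenius norm for which this is finite. The Gaussian tail bound gives $h(\Theta)\geq-\ell$. Define
\[
q(X)=\sup_{\Theta}\frac{\max\{\langle\Theta,X\rangle,0\}}{h(\Theta)+2\ell},\qquad N(X)=q(X)+q(-X).
\]
Then $N$ is a seminorm, $q$ is $(1/\ell)$-Lipschitz, and $q\leq1$ on $A$. If $\EE q(\fG)>2$, Gaussian concentration would give $\gamma(A)<e^{-\ell^2/2}=1/n$. Thus $\EE q(\fG)\leq2$, and concentration gives $w_p\leq4+C\sqrt p/\ell\leq C$ for $p=\log n$. By \eqref{eq:norms} and Markov's inequality, there is a coupling with
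\[
\PP\{N(\fS-\fZ)>t\}\leq1/n,\qquad t=CK^2n^{-1/2}(\log n)^{3/2}.
\]
We may assume that $t\leq1/2$. When $N(\fS-\fZ)\leq t$, we have $|\langle\Theta,\fS-\fZ\rangle|\leq t\{h(\Theta)+2\ell\}$ for all $\Theta$. Let $B$ be the closed unit ball. Comparing support functions on this event, we see that
\[
\fS\in A\ \Longrightarrow\ \fZ\in(1+t)\overline A+2t\ell B,\qquad\qquad \fZ+3t\ell B\subseteq(1-t)\overline A\ \Longrightarrow\ \fS\in\mathrm{int}\,\overline A\subseteq A.
\]
By Pinsker's inequality, dilating a set by $1\pm t$ changes its Gaussian measure by at most $Ct\sqrt D$. By Ball's theorem \citep{Ball} (see also \citep{Bentkus}), passing from a convex set to its outer or inner parallel set at distance $r$ changes the measure by at most $4D^{1/4}r$. Hence
\[
|\PP(\fS\in A)-\gamma(A)|\leq\frac1n+Ct(\sqrt D+\ell D^{1/4}),
\]
which implies \eqref{eq:convex}. If $A$ is nonempty and $\gamma(A)<1/n$, choose $r$ with $\gamma(\overline A+rB)=1/n$ and apply the bound to this larger set.
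\end{proof}

\appendix

\section{Technical lemmas}\label{app:lemmas}

The first lemma is van Handel's theorem \citep{vH}, and the proof follows his use of the tensorization in \citep{Liu}. It relies on Talagrand's comparison inequality \citep[Section~8.6]{Vershynin}, which provides a universal constant $c_0\geq1$ with the following property. If a random vector $Y$ in a Euclidean space satisfies
\begin{equation}\label{eq:unit.subgaussian}
\EE e^{\langle\theta,Y\rangle}\leq e^{|\theta|^2/2}\qquad\text{for all }\theta,
\end{equation}
then $\EE\max_{t\in T}\langle t,Y\rangle\leq c_0\,\EE\max_{t\in T}\langle t,G\rangle$ for every finite set $T$.

\begin{lemma}\label{lem:comparison}
If $Y$ satisfies \eqref{eq:unit.subgaussian}, then $Y\cx c_0G$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:comparison}]
For laws $\mu$ and $\tau$ with finite second moments, let $F(\mu,\tau)$ be the largest expected inner product over their couplings. By the Cauchy--Schwarz inequality, $F$ is Lipschitz for $W_2$ in each argument, with constant equal to the root mean square of the other argument. Let $\mu$ and $\gamma$ be the laws of $Y$ and $G$, and let $\tau$ have finite support. For each $m$, choose points $t_1,\ldots,t_m$ in that support whose empirical laws converge to $\tau$. The concatenation of independent copies $Y_1,\ldots,Y_m$ of $Y$ again satisfies \eqref{eq:unit.subgaussian}. Hence, with maxima over permutations,
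\[
\EE\max_{\pi}\frac1m\sum_i\langle t_{\pi(i)},Y_i\rangle\leq c_0\,\EE\max_{\pi}\frac1m\sum_i\langle t_{\pi(i)},G_i\rangle.
\]
By Birkhoff's theorem, each maximum is the value of $F$ at two empirical laws. Empirical laws converge in expected $W_2$ distance, so $F(\mu,\tau)\leq c_0F(\gamma,\tau)$.

Now let $\varphi(x)=\max_{t\in T}\{\langle t,x\rangle+a(t)\}$ with $T$ finite, and let $\tau$ be the law of a maximizer at $x=Y$. Then
\[
\EE\varphi(Y)\leq F(\mu,\tau)+\int a\,\rd\tau\leq c_0F(\gamma,\tau)+\int a\,\rd\tau\leq\EE\varphi(c_0G).
\]
Every finite convex function is an increasing limit of such functions $\varphi$, which completes the proof.
\end{proof}

The second lemma bounds the cost of changing the covariance of a Gaussian mixture.

\begin{lemma}\label{lem:transport}
In a Euclidean space, let $U=\Lambda^{1/2}G+U'$, where $\Lambda$ is deterministic and positive definite and $U'$ is independent of $G$. Let $\rho$ be the score of $U$. Let $V$ be a random vector, and let $\cM_0,\cM_1\geq0$ and $\cB$ be bounded random operators with $\cB+\cB^{\top}=\cM_0-\cM_1$. Assume that $(V,\cM_0,\cM_1,\cB)$ is independent of $(G,U')$. Then there is a coupling of $Y_0\law U+V+\cM_0^{1/2}G'$ and $Y_1\law U+V+\cM_1^{1/2}G'$ such that
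\[
Y_1-Y_0\cx\cB\rho(U)\cx\cB\Lambda^{-1/2}G.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:transport}]
We have $\rho(U)=-\EE[\Lambda^{-1/2}G\mid U]$. This gives the second domination, by Jensen's inequality and the symmetry of $G$. For $u\in[0,1]$, put
\[
\widetilde Y_u=U+V+\sqrt{1-u}\,\cM_0^{1/2}G'+\sqrt u\,\cM_1^{1/2}G''.
\]
Let $f$ be smooth with compact support. Integrating by parts, first in $(G',G'')$ and then in $U$, we obtain
\[
\frac{\rd}{\rd u}\EE f(\widetilde Y_u)=\frac12\EE\,\tr\{(\cM_1-\cM_0)\nabla^2f(\widetilde Y_u)\}=-\EE\,\tr\{\cB\,\nabla^2f(\widetilde Y_u)\}=\EE\langle\cB\rho(U),\nabla f(\widetilde Y_u)\rangle.
\]
The laws of $\widetilde Y_u$ thus form a weakly continuous solution of the continuity equation, with the square-integrable velocity field $v_u(y)=\EE[\cB\rho(U)\mid\widetilde Y_u=y]$. For such a solution, the superposition principle \citep[Theorem~8.2.1]{AGS} provides a process $(Y_u)$ with absolutely continuous paths such that $Y_u\law\widetilde Y_u$ and $\dot Y_u=v_u(Y_u)$ for almost every $u$. For convex $\varphi$, two applications of Jensen's inequality give
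\[
\EE\varphi(Y_1-Y_0)\leq\int_0^1\EE\varphi(v_u(\widetilde Y_u))\,\rd u\leq\EE\varphi(\cB\rho(U)).\qedhere
\]
\end{proof}

The third lemma shows that a Wasserstein bound controls the score after smoothing.

\begin{lemma}\label{lem:score}
Let $V$ be a centered random vector in dimension $D$ with covariance $m\cI$, where $m\geq0$, and let $\omega=W_2(V,\sqrt m\,G)$. For $r>0$, the score $\rho$ of $U=V+\sqrt r\,G$ satisfies
\[
\EE\Big|\rho(U)+\frac U{m+r}\Big|^2=\EE|\rho(U)|^2-\frac D{m+r}\leq\frac{4\omega^2}{r^2}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:score}]
The equality follows from $\EE\langle\rho(U),U\rangle=-D$. Let $U_t=V+B_t$ for an independent Brownian motion $B$. Let $\rho_t$ be the score of $U_t$, and let $I(t)$ be the left-hand side above at $r=t$. For $0<s<t$,
\[
\rho_t(U_t)=\EE[\rho_s(U_s)\mid U_t]=-\frac{\EE[U_t-U_s\mid U_t]}{t-s}.
\]
It follows that $(m+t)\rho_t(U_t)+U_t=\EE[(m+s)\rho_s(U_s)+U_s\mid U_t]$. Hence $(m+t)^2I(t)$ is nonincreasing, and so is $I(t)$.

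Let $H(t)\geq0$ be the relative entropy of $U_t$ with respect to $\sqrt{m+t}\,G$. De Bruijn's identity reads $H'(t)=-I(t)/2$. Convexity of relative entropy, applied to an optimal coupling of $V$ and $\sqrt m\,G$, gives $H(t)\leq\omega^2/(2t)$. Therefore $rI(r)/4\leq H(r/2)-H(r)\leq\omega^2/r$.
\end{proof}

The last lemma records how the random covariances average out.

\begin{lemma}\label{lem:Bernstein}
Let $\cM_1,\ldots,\cM_k$ be independent symmetric operators on $\R^{\nu\times d}$ with $0\leq\cM_i\leq\kappa^2\cI$ and $\EE\cM_i=\cI$, and let $\cA=\sum_i(\cM_i-\cI)$. For $p\geq1$, $L=p+\log D$, every seminorm $N$, and $\fG$ independent of $\cA$,
\[
\EE\cA^2\leq\kappa^2k\,\cI,\qquad \big\|\,\|\cA\|_{\op}\big\|_{L^p}\leq C(\kappa\sqrt{kL}+\kappa^2L),\qquad \|N(\cA\fG)\|_{L^p}\leq\big\|\,\|\cA\|_{\op}\big\|_{L^p}\|N(\fG)\|_{L^p}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Bernstein}]
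The first bound follows from $\EE(\cM_i-\cI)^2\leq\EE\cM_i^2\leq\kappa^2\cI$. Since $\|\cM_i-\cI\|_{\op}\leq\kappa^2$, the matrix Bernstein inequality \citep[Theorem~1.4]{Tropp} gives
\[
\PP(\|\cA\|_{\op}\geq x)\leq2D\exp\Big(-\frac{x^2/2}{\kappa^2k+\kappa^2x/3}\Big),
\]
and integration yields the second bound. For a fixed $\cA$ with norm $a$, we have $a\fG\law\cA\fG+(a^2\cI-\cA^2)^{1/2}\fG'$. Thus $\cA\fG\cx a\fG$, and the third bound follows by conditioning on $\cA$.
\end{proof}

\end{document}
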